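\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[authoryear,round]{natbib}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\title{\textsc{A Short Proof of the Consistency of Least Squares in
Multivariate Convex Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the theorem of Seijo and Sen that the
least squares estimator of a multivariate convex regression function, together
with its subdifferentials, is strongly consistent in the interior of the domain.
One deterministic argument covers fixed and stochastic designs and
heteroscedastic errors. It rests on the ordinary strong law of large numbers,
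applied to countably many averages, and on one estimate for a convex function on
a cube. No covering numbers or empirical process results are needed. The
argument applies to any convex functions that fit the data at least as well as
the true one, so it includes the componentwise nonincreasing case.
\end{abstract}

\section{Introduction}
Let $\X\subset\R^d$ be closed and convex, with nonempty interior $\X^\circ$, and
suppose that we observe
\begin{equation}\label{model}
Y_j=\phi(X_j)+\epsilon_j,\qquad j=1,\ldots,n,
\end{equation}
where the design points $X_j$ lie in $\X$, the errors $\epsilon_j$ are centered,
and $\phi$ is an unknown convex function that is finite on $\X$. The least
squares estimator $\hat\phi_n$ minimizes $\sum_{j\le n}(Y_j-f(X_j))^2$ over all
convex $f$, with no bound on values or slopes. Our aim is a short and complete
proof that, almost surely, $\hat\phi_n\to\phi$ uniformly on compact subsets of
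$\X^\circ$ and that its subgradients converge as well.

For $d=1$ the estimator goes back to \citet{hil}. Its consistency is due to
\citet{hp}, and its limit distribution to \citet{gjw}. For general $d$,
\citet{kuo} computed it by quadratic programming, and \citet{ss} proved the
consistency theorem considered here. Their proof, in the arXiv version whose
numbering we follow, uses fourteen lemmas. It bounds the estimator by studying
perturbed cross-polytopes and rectangles, estimates the covering numbers of a
class of convex functions, and derives a uniform law of large numbers separately
for fixed and stochastic designs.

The simplest earlier proof known to us, and the closest to ours, is that of
\citet{lg}. They treat i.i.d.\ observations, and also allow a misspecified
model, which we do not consider. They start from the least squares inequality,
discard the region outside a compact set, and show that the estimator is bounded
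and Lipschitz on that set. A finite net of convex functions, supplied by the
entropy theorem of \citet{bro}, then gives empirical $\mathcal L_2$ convergence,
from which uniform convergence is deduced.\footnote{This summary of their
argument is from recollection. No proof below depends on it.} \citet{rw} avoid
entropy in a general theory of constrained $M$-estimators, using instead a law
of large numbers for random semicontinuous functions on a function space. Work
on risk bounds, such as \citet{hw}, \citet{kggs} and \citet{wang}, makes much
stronger assumptions on the errors. At the boundary of $\X$ consistency can
fail; see \citet{ldlk}.

We keep the general plan of Lim and Glynn and simplify it in three ways. First,
all the geometry is reduced to Lemma \ref{cube}, whose proof takes a few lines:
a bound on a convex function at one arbitrary point in each of $2^d+1$ cubes
gives a Lipschitz bound on the central cube. Second, no class of functions is
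covered by a net. We subdivide only the domain, and a single approximation by
step functions both controls the noise and yields uniform convergence. Third,
probability is used once, in a lemma that does not mention the estimator. The
rest is deterministic. Fixed designs therefore need no separate argument, and no
question of measurability arises.

The individual devices have precedents. That the estimator is close to $\phi$
somewhere in each region is the idea of Lemma 3.1 of \citet{ss}. Enclosing a
cell in the convex hull of points beyond its corners appears in their Lemma 4.3
and, for simplices, in Lemma 4.1 of \citet{shd}. Both are proved by inverting
matrices, where we need only a choice of signs. The rest of Lemma \ref{cube} is
the classical proof that convex functions are locally Lipschitz. Approximating
an equicontinuous family by step functions is also classical \citep{rao}.
Lemma \ref{sub} is part of Theorem 24.5 of \citet{roc}, and we include its
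proof.

Section \ref{sec:est} recalls the estimator and the one property of it that we
use. Section \ref{sec:cons} lists the assumptions, states the two theorems and
derives them from three lemmas, which are proved in Section \ref{sec:lem}. The
Appendix shows that a normalization left implicit in the original fixed design
assumptions cannot be dropped.

\section{The estimator and a finite sample property}\label{sec:est}
Convex functions are defined on $\R^d$ and take values in $(-\infty,\infty]$.
Coordinates carry upper indices, and $|\cdot|$ is the Euclidean norm.

Let $\mathcal K$ be the set of $z\in\R^n$ such that $z^j\le\sum_k\theta^kz^k$
whenever $X_j=\sum_k\theta^kX_k$ is a convex combination. This is a closed
convex cone, and it contains $(f(X_1),\ldots,f(X_n))$ for every convex $f$ that
is finite at the design points. Let $Z_n$ be the projection of
$(Y_1,\ldots,Y_n)$ onto $\mathcal K$. The estimator of \citet{ss} is
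\[
\hat\phi_n(x)=\inf\Big\{\sum_{k=1}^n\theta^kZ_n^k:\ \theta\ge0,\
\sum_{k=1}^n\theta^k=1,\ \sum_{k=1}^n\theta^kX_k=x\Big\},
\qquad \inf\emptyset=\infty .
\]
It is convex and $\hat\phi_n(X_j)=Z_n^j$, so it minimizes the sum of squares. In
particular, $f_n=\hat\phi_n$ satisfies
\begin{equation}\label{fit}
\sum_{j=1}^n(Y_j-f_n(X_j))^2\le\sum_{j=1}^n(Y_j-\phi(X_j))^2
\qquad\text{for every }n.
\end{equation}
Apart from convexity, this is all that we use about $\hat\phi_n$.

\section{Consistency of the least squares estimator}\label{sec:cons}
We write $P_n$ for the average over the first $n$ observations. For example,
\[
P_n[\epsilon h\ind{A}]=\frac1n\sum_{j=1}^n\epsilon_jh(X_j)\ind{A}(X_j),
\qquad P_n(A)=P_n[\ind{A}].
\]
If $f$ is convex and finite at $x$, its subdifferential $\partial f(x)$ consists
of the $\xi$ with $\langle\xi,v\rangle\le f(x+v)-f(x)$ for all $v$, and its
directional derivative is
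\[
f'(x;v)=\lim_{t\downarrow0}\frac{f(x+tv)-f(x)}t=\inf_{t>0}\frac{f(x+tv)-f(x)}t .
\]

We take the following textbook facts for granted. A point outside a compact
convex set can be strictly separated from it. A convex function is continuous on
any open set where it is finite, and $\partial f(x)=\{\nabla f(x)\}$ wherever
$f$ is differentiable \citep{roc}. The boundary of a convex set is Lebesgue null
\citep{lang}. Finally, Kolmogorov's strong laws state that
$n^{-1}\sum_{j\le n}W_j\to0$ almost surely if the $W_j$ are independent with
mean zero and either are identically distributed or satisfy
$\sum_j\mathrm{Var}(W_j)/j^2<\infty$.

\subsection{Fixed design}
The labels of the assumptions are those of \citet{ss}. Model (\ref{model}) is in
force throughout.
\begin{enumerate}
\item[(A1)] The $\epsilon_j$ are i.i.d.\ with mean zero and finite variance.
\item[(A2)] The $X_j$ are non-random points of $\X$.
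\item[(A3)] There is a Borel probability measure $\nu$ on $\X$, with the same
null sets as Lebesgue measure on $\X$, such that $P_n(R)\to\nu(R)$ for every
open rectangle $R\subset\X^\circ$.
\end{enumerate}
For heteroscedastic errors, the following takes the place of (A1).
\begin{enumerate}
\item[(A4)] The $\epsilon_j$ are independent with mean zero,
$\sup_j\E\epsilon_j^2<\infty$ and $\sum_j\mathrm{Var}(\epsilon_j^2)/j^2<\infty$.
\end{enumerate}
The original (A4) also requires $\liminf n^{-1}\sum_{j\le n}\E|\epsilon_j|>0$,
which we do not need. The original (A3) does not display the condition
$\nu(\X)=1$. It is used there in the proof of Lemma 3.8, however, and the
theorem is false without it (see the Appendix).

\subsection{Stochastic design}
\begin{enumerate}
\item[(A5)] The pairs $(X_j,Y_j)$ are i.i.d.\ with values in $\X\times\R$.
\item[(A6)] $\E(\epsilon_1\mid X_1)=0$ and $\E\epsilon_1^2<\infty$.
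\item[(A7)] The law $\nu$ of $X_1$ has the same null sets as Lebesgue measure
on $\X$.
\end{enumerate}
The original (A5) also requires $\E Y_1^2<\infty$, which we do not need.

\subsection{Main results}
\begin{thm}\label{main1}
Assume \{A1--A3\}, \{A2--A4\} or \{A5--A7\}. There is an event $\Omega_0$ of
probability one on which every sequence of convex functions $f_n$ satisfying
(\ref{fit}) has the following properties.
\begin{enumerate}[(i)]
\item $\sup_{x\in C}|f_n(x)-\phi(x)|\to0$ for every compact $C\subset\X^\circ$.
\item $\limsup_n f_n'(x;v)\le\phi'(x;v)$ for all $x\in\X^\circ$ and $v\in\R^d$.
\item For all $x\in\X^\circ$ and $\eta>0$, we have
$\partial f_n(x)\subset\partial\phi(x)+\eta\mathbf B$ for all large $n$, where
$\mathbf B$ is the unit ball.
\item $\sup_{\xi\in\partial f_n(x)}|\xi-\nabla\phi(x)|\to0$ at every
$x\in\X^\circ$ where $\phi$ is differentiable.
\end{enumerate}
\end{thm}

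\begin{thm}\label{main2}
Suppose in addition that $\phi$ is differentiable on $\X^\circ$. Then on
$\Omega_0$, for every such sequence and every compact $C\subset\X^\circ$,
\[
\sup_{x\in C}\ \sup_{\xi\in\partial f_n(x)}|\xi-\nabla\phi(x)|\to0 .
\]
\end{thm}
Taking $f_n=\hat\phi_n$ gives Theorems 3.1 and 3.2 of \citet{ss}, including
their statements in terms of inner probability.

\subsection{Proof of the main results}
A \emph{dyadic cube} of level $m\ge0$ is a set $Q=a+[0,s)^d$ with $s=2^{-m}$ and
$a\in s\mathbb Z^d$. Its \emph{corner cubes} are the dyadic cubes
\[
Q_\alpha=Q+2s\alpha,\qquad\alpha\in\{-1,1\}^d .
\]
Like $Q$, they lie in the compact cube $Q^*=a+[-2s,3s]^d$. Let $\mathcal Q_m$ be
the finite family of cubes $Q$ of level $m$ with
$Q^*\subset\X^\circ\cap(-m,m)^d$, and let $K_m$ be their union. Then
$K_0=\emptyset$, and each compact subset of $\X^\circ$ lies in $K_m$ for all
large $m$.

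\medskip
\noindent{\it Proof of Theorem \ref{main1}.}

\medskip
\noindent{\bf Step I:} The following lemma, proved in Section \ref{pf:slln},
contains all the probability that we need.
\begin{lemma}\label{slln}
Under each of the three sets of assumptions there is an event $\Omega_0$ of
probability one on which:
\begin{enumerate}[(a)]
\item $\liminf_nP_n(Q)>0$ for every dyadic cube $Q\subset\X^\circ$;
\item $P_n[\epsilon\ind{Q}]\to0$ for every dyadic cube $Q\subset\X^\circ$;
\item the numbers $\tau_m=\limsup_nP_n[\epsilon^2\ind{K_m^c}]$, $m\ge0$, are
finite and tend to $0$.
\end{enumerate}
\end{lemma}
Fix an outcome in $\Omega_0$ and convex functions $f_n$ satisfying (\ref{fit}).
Put $h_n=f_n-\phi$ on $\X$ and $r_n=(P_n[h_n^2])^{1/2}$. Constants below may
depend on the outcome but not on $n$.

\medskip
\noindent{\bf Step II:} We find a point in each cube at which $h_n$ is
controlled. Expanding the square in (\ref{fit}) gives
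$r_n^2\le2P_n[\epsilon h_n]$, that is, $r_n^2\le P_n[4\epsilon h_n-h_n^2]$. The
expression in brackets is at most $4\epsilon h_n$ and also at most
$4\epsilon^2$. Hence, for every $m$,
\begin{equation}\label{basic}
r_n^2\le4P_n[\epsilon h_n\ind{K_m}]+4P_n[\epsilon^2\ind{K_m^c}].
\end{equation}
The case $m=0$ and (c) show that $(r_n)$ is bounded.

For a dyadic cube $Q\subset\X^\circ$, let $p_{n,Q}$ minimize $|h_n|$ among those
of $X_1,\ldots,X_n$ that lie in $Q$. By (a) this point exists for large $n$.
Since $P_n(Q)\,h_n(p_{n,Q})^2\le r_n^2$, (a) also gives a constant $c_Q$ with
\begin{equation}\label{point}
|h_n(p_{n,Q})|\le c_Q\,r_n\qquad\text{for all large }n.
\end{equation}

\medskip
\noindent{\bf Step III:} We approximate $h_n$ by a step function on a partition
that does not depend on $n$. The tool is the next lemma, proved in Section
\ref{pf:cube}.
\begin{lemma}\label{cube}
Let $f$ be convex and let $Q$ be a dyadic cube of side $s$. Suppose that $Q$ and
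each of its corner cubes contain a point at which $|f|\le M$. Then $f$ is finite
and $(4M/s)$-Lipschitz on $Q$.
\end{lemma}
Fix $m$ and $\eta>0$. The function $\phi$ is bounded on the finitely many cubes
$Q^*$, $Q\in\mathcal Q_m$. By (\ref{point}) and the boundedness of $(r_n)$,
there is therefore an $M>0$ that bounds both $|\phi|$ and $|f_n|$ at the points
$p_{n,Q}$ and $p_{n,Q_\alpha}$, for all $Q\in\mathcal Q_m$, all $\alpha$ and all
large $n$. Apply Lemma \ref{cube} to $f_n$ and to $\phi$. For large $n$, it
shows that $h_n$ is finite and $L$-Lipschitz on each $Q\in\mathcal Q_m$, with
$L=2^{m+3}M$.

Subdivide these cubes into dyadic cubes of diameter at most $\eta/L$. This gives
a finite partition $\mathcal P$ of $K_m$ such that, for all large $n$,
\begin{equation}\label{step}
|h_n(x)-h_n(p_{n,R})|\le\eta\qquad\text{whenever }x\in R\in\mathcal P .
\end{equation}

\medskip
\noindent{\bf Step IV:} We prove (i). By (\ref{point}) and (\ref{step}) there is
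a constant $c=c(m,\eta)$ such that, for all large $n$,
\begin{align}
\big|P_n[\epsilon h_n\ind{K_m}]\big|
&\le\eta\,P_n[|\epsilon|]+c\,r_n\sum_{R\in\mathcal P}\big|P_n[\epsilon\ind{R}]\big|,
\label{noise}\\
|h_n|&\le\eta+c\,r_n\qquad\text{on }K_m.\label{unif}
\end{align}
The finite sum in (\ref{noise}) tends to $0$ by (b), and $(r_n)$ is bounded.
Also $\limsup_nP_n[|\epsilon|]\le\sqrt{\tau_0}$ by the Cauchy--Schwarz
inequality. So (\ref{basic}) gives
\[
\limsup_nr_n^2\le4\eta\sqrt{\tau_0}+4\tau_m .
\]
Since $\eta$ and $m$ are arbitrary, (c) shows that $r_n\to0$. Now (\ref{unif}),
which also holds for arbitrary $\eta$ and $m$, shows that $h_n\to0$ uniformly on
every $K_m$. This proves (i).

\medskip
\noindent{\bf Step V:} The other assertions follow from (i). If $x\in\X^\circ$,
$t>0$ and $x+tv\in\X^\circ$, then
\[
\limsup_nf_n'(x;v)\le\lim_n\frac{f_n(x+tv)-f_n(x)}t=\frac{\phi(x+tv)-\phi(x)}t .
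\]
Letting $t\downarrow0$ gives (ii). For subgradients we use the following lemma,
proved in Section \ref{pf:sub}.
\begin{lemma}\label{sub}
Let convex functions $g_n$ converge to $\phi$ uniformly on compact subsets of
$\X^\circ$. If $x_n\to x\in\X^\circ$ and $\xi_n\in\partial g_n(x_n)$, then
$\mathrm{dist}(\xi_n,\partial\phi(x))\to0$.
\end{lemma}
If (iii) failed, there would be $\xi_n\in\partial f_n(x)$ at distance at least
$\eta$ from $\partial\phi(x)$ along a subsequence, contrary to the lemma.
Assertion (iv) is (iii) with $\partial\phi(x)=\{\nabla\phi(x)\}$. \done

\medskip
\noindent{\it Proof of Theorem \ref{main2}.} Suppose the conclusion fails. Then
there are $\eta>0$ and, along a subsequence, points $x_n\to x$ in $C$ and
$\xi_n\in\partial f_n(x_n)$ with $|\xi_n-\nabla\phi(x_n)|\ge\eta$. Lemma
\ref{sub} with $g_n=f_n$ gives $\xi_n\to\nabla\phi(x)$, and with $g_n=\phi$ it
gives $\nabla\phi(x_n)\to\nabla\phi(x)$. This is a contradiction. \done

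\subsection{The componentwise nonincreasing case}
If $\phi$ belongs to a smaller class of convex functions, any least squares
estimator over that class satisfies (\ref{fit}). Theorems \ref{main1} and
\ref{main2} therefore apply as they stand to the convex, componentwise
nonincreasing estimator of \citet{ss}.

\section{Proofs of the lemmas}\label{sec:lem}

\subsection{Proof of Lemma \ref{slln}}\label{pf:slln}
There are countably many sets $Q$ and $K_m$, so we may discard a null event for
each of them. In all three settings $\nu(Q)=\nu(Q^\circ)>0$ and
$\nu(\X^\circ)=1$. Hence $\ind{K_m^c}\to0$ $\nu$-almost everywhere, and
$\nu(K_m)\to1$.

Under the stochastic design, the strong law gives, almost surely,
\[
P_n(Q)\to\nu(Q),\qquad
P_n[\epsilon\ind{Q}]\to\E[\epsilon_1\ind{Q}(X_1)]=0,\qquad
\tau_m=\E[\epsilon_1^2\ind{K_m^c}(X_1)].
\]
The last quantity is finite, and tends to $0$ by dominated convergence.

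Under the fixed design, (A3) gives $\liminf_nP_n(Q)\ge\nu(Q^\circ)=\nu(Q)$, which
proves (a). Summing over $Q\in\mathcal Q_m$ gives
$\limsup_nP_n(K_m^c)\le1-\nu(K_m)$. Put $V=\sup_j\E\epsilon_j^2<\infty$. The
variables $\epsilon_j\ind{Q}(X_j)$ are independent and centered, with variances
at most $V$, so the strong law gives (b). Moreover,
\[
\frac1n\sum_{j\le n:\ X_j\notin K_m}(\epsilon_j^2-\E\epsilon_j^2)\to0
\qquad\text{almost surely.}
\]
Under (A4) this follows from $\sum_j\mathrm{Var}(\epsilon_j^2)/j^2<\infty$.
Under (A1) it holds because the sum consists of at most $n$ initial terms of a
fixed, finite or infinite, i.i.d.\ sequence with mean zero. Therefore
$\tau_m\le V(1-\nu(K_m))$, which proves (c). \done

\subsection{Proof of Lemma \ref{cube}}\label{pf:cube}
Write $Q=a+[0,s)^d$ and $Q'=a+[-s,2s)^d$, and let $p\in Q$ and
$p_\alpha\in Q_\alpha$ be the given points. If $x\in Q'$, the coordinates of
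$p_\alpha-x$ have the signs $\alpha^1,\ldots,\alpha^d$. Given any $v\in\R^d$,
choose $\alpha$ with $\alpha^iv^i\ge0$ for all $i$. Then
$\langle v,p_\alpha-x\rangle\ge0$. So no hyperplane strictly separates $x$ from
the $p_\alpha$, and $x$ lies in their convex hull. Thus $f\le M$ on $Q'$.

If $x\in Q$, then $2p-x\in Q'$, and so $f(x)\ge2f(p)-f(2p-x)\ge-3M$.

Finally, for distinct $x,y\in Q$, the point $z=y+s(y-x)/|y-x|$ lies in $Q'$. As
$y$ is on the segment from $x$ to $z$ and $|z-x|\ge s$, convexity gives
\[
\frac{f(y)-f(x)}{|y-x|}\le\frac{f(z)-f(x)}{|z-x|}\le\frac{4M}s .
\]
Exchanging $x$ and $y$ completes the proof. \done

\subsection{Proof of Lemma \ref{sub}}\label{pf:sub}
Choose $\rho>0$ so that the closed ball of radius $2\rho$ about $x$ lies in
$\X^\circ$. For large $n$ and $|v|\le\rho$,
\[
\langle\xi_n,v\rangle\le g_n(x_n+v)-g_n(x_n).
\]
The right side converges, uniformly in $|v|\le\rho$, to the bounded function
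$\phi(x+v)-\phi(x)$. Hence $(\xi_n)$ is bounded, and each of its cluster points
$\xi$ satisfies $\langle\xi,v\rangle\le\phi(x+v)-\phi(x)$ for $|v|\le\rho$. This
inequality extends to all $v$, because
$\phi(x+tv)-\phi(x)\le t(\phi(x+v)-\phi(x))$ for $0<t<1$. So every cluster point
lies in $\partial\phi(x)$, and the lemma follows. \done

\appendix
\section{Appendix}
\subsection{The total mass in (A3)}
The following example, which is not used above, shows that Theorem
\ref{main1}(i) can fail for $\hat\phi_n$ if $\nu(\X)<1$ is allowed. Let $\X$ be
the closed unit disc in $\R^2$, let $\phi=0$, and let the $\epsilon_j$ be
independent fair signs. Take the odd-numbered design points equidistributed in
the open disc, and the even-numbered ones distinct and on the unit circle. Then
(A1)--(A3) hold, except that $\nu$ is one half of the uniform distribution.
Almost surely, each of the four combinations of the parity of $j$ and the sign
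of $Y_j$ has limiting frequency $1/4$.

Let $\psi$ equal $1$ at the boundary design points with $Y_j=1$, equal $-1/3$
elsewhere on $\X$, and equal $\infty$ outside $\X$. Raising values at extreme
points preserves convexity, so $\psi$ is convex. Hence
\[
\limsup_nP_n[(Y-\hat\phi_n)^2]\le\lim_nP_n[(Y-\psi)^2]
=\tfrac14\big(\tfrac{16}9+\tfrac49+0+\tfrac49\big)=\tfrac23 .
\]
Suppose that $\hat\phi_n\to0$ uniformly on compact subsets of $\X^\circ$. For
each $\rho<1$, the design points with $|X_j|\le\rho$ then contribute $\rho^2/2$
in the limit to $P_n[(Y-\hat\phi_n)^2]$. On the circle,
$\hat\phi_n(x)\ge2\hat\phi_n(x/2)-\hat\phi_n(0)$, and the right side tends to
$0$ uniformly. So the boundary points with $Y_j=-1$ contribute at least $1/4$ in
the limit. Letting $\rho\uparrow1$ gives
$\liminf_nP_n[(Y-\hat\phi_n)^2]\ge3/4$, a contradiction.

\end{document}
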